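# A Short Proof of Linear Convergence for the Stochastic Heavy Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loizou and Richtárik showed that the stochastic heavy ball method converges linearly in mean square on stochastic reformulations of consistent linear systems. We give a short, self-contained proof. A heavy ball step is an SGD step with a smaller stepsize followed by an extrapolation, and one elementary inequality accounts for the extrapolation. The hypotheses and the rate are unchanged, and the prefactor improves to 1. We also correct an off-by-one index in the original statement.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\mathbf S\sim\mathcal D}[f_{\mathbf S}(x)],\qquad f_{\mathbf S}(x):=\tfrac12(\mathbf Ax-b)^\top\mathbf H(\mathbf Ax-b).\tag{1}$$

Here $\mathbf Ax=b$ is a consistent linear system with $0\ne\mathbf A\in\mathbb R^{m\times d}$, the random matrix $\mathbf S$ has $m$ rows, and $\mathbf H:=\mathbf S(\mathbf S^\top\mathbf A\mathbf A^\top\mathbf S)^\dagger\mathbf S^\top$ is assumed to have finite mean. This reformulation of the system is due to Richtárik and Takáč [11]. It is called *exact* if every minimizer of $f$ solves $\mathbf Ax=b$. We write $\lambda_{\min}^+$ and $\lambda_{\max}$ for the smallest nonzero and the largest eigenvalue of the Hessian $\mathbf W:=\mathbf A^\top\mathbb E[\mathbf H]\mathbf A$.

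Adding Polyak's momentum [10] to stochastic gradient descent (SGD) gives the *stochastic heavy ball method* (SHB):

$$x_{k+1}=x_k-\omega\nabla f_{\mathbf S_k}(x_k)+\beta(x_k-x_{k-1}),\qquad k\ge1,\tag{2}$$

where $\mathbf S_1,\mathbf S_2,\dots$ are independent samples from $\mathcal D$. The main theorem of Loizou and Richtárik [7, Theorem 1] gives an explicit linear rate for the mean square error of (2).

### 1.1 Contributions

We prove that theorem by writing (2) as

$$\boxed{\,x_{k+1}=(1+\beta)\bigl(x_k-\tau\nabla f_{\mathbf S_k}(x_k)\bigr)-\beta x_{k-1},\qquad \tau:=\frac{\omega}{1+\beta}\,}\tag{3}$$

The large bracket is an ordinary SGD step, which contracts the error in mean square. The momentum is then handled entirely by the inequality

$$\|(1+\beta)u-\beta v\|^2\le(1+3\beta+2\beta^2)\|u\|^2+(\beta+2\beta^2)\|v\|^2.\tag{4}$$

It holds for $\beta\ge0$ because the right side minus the left side equals $\beta(1+\beta)\|u+v\|^2$. Its two coefficients are exactly the polynomials in $\beta$ that appear in the rate of [7].

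This gives the original theorem with a smaller prefactor (Theorem 1). Replacing (4) by the triangle inequality gives a wider range of $\beta$, and a rate that is at least as good and does not involve $\lambda_{\max}$ (Theorem 2).

### 1.2 Related Work

The proof of the theorem announced in [7] appears in [8]. It splits the error into an SGD step of stepsize $\omega$ and the term $\beta(x_k-x_{k-1})$, expands the square, and estimates three expressions separately. Besides the analysis of an SGD step, it uses:

- a three-point identity for $\langle x_k-x_*,x_k-x_{k-1}\rangle$;
- convexity of $f$, to handle $\langle\nabla f(x_k),x_{k-1}-x_k\rangle$;
- a bound on $\|x_k-x_{k-1}\|^2$;
- a bound on $f(x_{k-1})$ in terms of $\lambda_{\max}$.

Inequality (4) replaces all four. The resulting recurrence is solved in [8] by a separate lemma, which costs a prefactor; a direct induction suffices. Jarman, Yaniv and Needell [5] follow the steps of [8] for an online Kaczmarz method with $\omega=1$. Han and Xie [4] obtain bounds of the same form for pseudoinverse-free methods.

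Two other works deduce convergence with momentum from the contraction of the method without it. Morshed and Noor-E-Alam [9, Theorem 4.3] bound the expected unsquared error for linear feasibility problems through a $2\times2$ recursion, and treat the mean square separately. Lee, Zummo and Wu [6] compare SHB with SGD of stepsize $\omega/(1-\beta)$ on strongly convex problems. They use a change of variables, found also in [1], and a norm weighted by Perron eigenvectors. Their result allows any $\beta<1$ if the stepsize is small enough. Neither work derives the rate of [7].

Our ingredients are classical. The form (3) is that of the second-order Richardson iteration; see Golub and Varga [2], and [6] for the grouping of terms in the stochastic case. Inequality (4) is a weighted Cauchy–Schwarz inequality. Step 1 of our proof is the standard SGD estimate of [12, 3, 11], which we reprove. What we add is the observation that these combine to give the full theorem.

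## 2 Convergence Results

Throughout, $x_*$ denotes the orthogonal projection of $x_0$ onto $\{x:\mathbf Ax=b\}$. We start from $x_1=x_0$, so $x_{k+1}$ is the point reached after $k$ steps. The proofs are in Section 3.

### 2.1 $L2$ convergence: the original rate

**Theorem 1.** *Suppose that (1) is exact, and run SHB from $x_1=x_0\in\mathbb R^d$ with $0<\omega<2$ and $\beta\ge0$. Put*

$$a_1:=1+3\beta+2\beta^2-(\omega(2-\omega)+\omega\beta)\lambda_{\min}^+,\qquad a_2:=\beta+2\beta^2+\omega\beta\lambda_{\max},$$

$$q:=\tfrac12\Bigl(a_1+\sqrt{a_1^2+4a_2}\Bigr),\qquad \delta:=q-a_1.$$

*If $a_1+a_2<1$, then $\delta\ge0$ and $a_1+a_2\le q<1$, and for every $k\ge0$,*

$$\mathbb E\|x_{k+1}-x_*\|^2\le q^k\|x_0-x_*\|^2,\qquad \mathbb E[f(x_{k+1})]\le q^k\,\frac{\lambda_{\max}}2\,\|x_0-x_*\|^2.\tag{5}$$

*In particular, both bounds hold with the additional factor $1+\delta$ used in [7].*

**Remark 1.** In [7] the bounds are printed with $x_k$ on the left and $q^k(1+\delta)$ on the right. This is an indexing slip. For $k=1$ and $x_0\ne x_*$, the printed bound on the iterates says that $q(1+\delta)\ge1$. That fails at $\beta=0$, where $\delta=0$ and $q<1$. The underlying lemma [8, Lemma 9] and the restatement in [4, Section 5.1] both have the index $k+1$.

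Nothing is lost by the correction. If $q(1+\delta)\ge1$, then $q^{k-1}\le q^k(1+\delta)$, so (5) gives both printed bounds for $k\ge1$; the case $k=0$ is immediate. Thus Theorem 1 implies the statement as printed in every case in which that statement is true.

### 2.2 $L2$ convergence: a wider momentum range

The next result is a by-product and is not needed for Theorem 1.

**Theorem 2.** *Suppose that (1) is exact, and run SHB from $x_1=x_0$ with $0<\omega<2$ and*

$$0\le\beta<\frac{\omega(2-\omega)\lambda_{\min}^+}{4-2\omega\lambda_{\min}^+}.\tag{6}$$

*Put $\rho:=\sqrt{(1+\beta)^2-\omega(2+2\beta-\omega)\lambda_{\min}^+}$ and $s:=\frac12\bigl(\rho+\sqrt{\rho^2+4\beta}\bigr)$. Then $s<1$, and (5) holds with $s^2$ in place of $q$. Under the hypotheses of Theorem 1, condition (6) is satisfied and $s^2\le q$.*

**Remark 2.** For $\omega=\lambda_{\min}^+=\lambda_{\max}=1$, Theorem 1 allows $\beta<(\sqrt2-1)/2\approx0.207$, whereas Theorem 2 allows $\beta<1/2$. When $\lambda_{\min}^+$ is small, both require $\beta=O(\lambda_{\min}^+)$. We do not address the question, raised in [7], of whether SHB has a better mean square rate than SGD.

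## 3 Proofs

Write $\lambda:=\lambda_{\min}^+$, $e_k:=x_k-x_*$ and $F_k:=\mathbb E\|e_k\|^2$. Note that $\tau=\omega/(1+\beta)$ lies in $(0,2)$.

### 3.1 Proof of Theorem 1

**Step 1: the SGD step.** The matrix $\mathbf Z:=\mathbf A^\top\mathbf H\mathbf A=(\mathbf S^\top\mathbf A)^\dagger\mathbf S^\top\mathbf A$ is the orthogonal projector onto $\mathrm{Range}(\mathbf A^\top\mathbf S)$. Its mean is $\mathbf W$, so $\lambda\le1$. Since $b=\mathbf Ax_*$,

$$\nabla f_{\mathbf S}(x)=\mathbf Z(x-x_*),\qquad f(x)=\tfrac12(x-x_*)^\top\mathbf W(x-x_*).$$

Hence (3) becomes

$$e_{k+1}=(1+\beta)u_k-\beta e_{k-1},\qquad u_k:=e_k-\tau\mathbf Z_ke_k.\tag{7}$$

By the choice of $x_*$, the vector $e_0=e_1$ lies in $\mathrm{Null}(\mathbf A)^\perp=\mathrm{Range}(\mathbf A^\top)$. By (7), so does every $e_k$. Exactness means $\mathrm{Null}(\mathbf W)=\mathrm{Null}(\mathbf A)$, and therefore $e_k^\top\mathbf We_k\ge\lambda\|e_k\|^2$.

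As $\mathbf Z_k$ is an orthogonal projector, $\|u_k\|^2=\|e_k\|^2-\tau(2-\tau)e_k^\top\mathbf Z_ke_k$. Since $\mathbf Z_k$ is independent of $e_k$, we get

$$\mathbb E\|u_k\|^2\le\theta F_k,\qquad\theta:=1-\tau(2-\tau)\lambda\ge0.\tag{8}$$

**Step 2: the momentum.** Applying (4) to (7) and using (8) gives, for $k\ge1$,

$$F_{k+1}\le(1+3\beta+2\beta^2)\theta\,F_k+(\beta+2\beta^2)F_{k-1}\le a_1F_k+a_2F_{k-1}.\tag{9}$$

The second inequality holds term by term. Clearly $\beta+2\beta^2\le a_2$. Also $1+3\beta+2\beta^2\ge(1+\beta)^2$ and $(1+\beta)^2\tau(2-\tau)=\omega(2+2\beta-\omega)$, so

$$0\le(1+3\beta+2\beta^2)\theta\le1+3\beta+2\beta^2-\omega(2+2\beta-\omega)\lambda\le a_1.\tag{10}$$

**Step 3: induction.** By definition $\delta\ge0$ and $q^2=a_1q+a_2$, that is, $a_2=q\delta$. Hence $(1-q)(1+\delta)=1-a_1-a_2>0$. It follows that $q<1$ and $a_1+a_2\le a_1+\delta=q$.

We claim that $F_{k+1}\le q^kF_0$. This holds for $k=0$ and $k=1$, because $F_1=F_0$ and $F_2\le(a_1+a_2)F_0\le qF_0$. For $k\ge2$, induction and (9) give

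$$F_{k+1}\le(a_1q+a_2)\,q^{k-2}F_0=q^kF_0.$$

The bound on function values follows from $f(x)\le\frac{\lambda_{\max}}2\|x-x_*\|^2$. $\qquad\blacksquare$

### 3.2 Proof of Theorem 2

Step 1 used no upper bound on $\beta$, and $\rho=(1+\beta)\sqrt\theta$. Put $r_k:=\sqrt{F_k}$. By (7), (8) and the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$,

$$r_{k+1}\le\rho\,r_k+\beta\,r_{k-1}.$$

Condition (6) rearranges to $\rho^2<(1-\beta)^2$. Since $\lambda\le1$, it also forces $\beta<\omega/2<1$, so $\rho+\beta<1$. Step 3, with $(r_k,\rho,\beta,s)$ in place of $(F_k,a_1,a_2,q)$, gives $s<1$ and $r_{k+1}\le s^kr_0$. Squaring gives the bound on the iterates, and the bound on function values follows as before.

Now suppose that $a_1+a_2<1$, that is,

$$4\beta+4\beta^2+\omega\beta(\lambda_{\max}-\lambda)<\omega(2-\omega)\lambda.$$

Then $4\beta<\omega(2-\omega)\lambda$, which implies (6). Applying (4) to the scalars $u=s\sqrt\theta$ and $v=-1$, and then (10), yields

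$$s^4=(\rho s+\beta)^2\le a_1s^2+a_2.$$

So $s^2$ is at most the larger root of $t^2-a_1t-a_2$, which is $q$. $\qquad\blacksquare$
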